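# The Price of Order-Invariance and Unbiasedness in Superspreader Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A superspreader is a source that contacts many distinct destinations. Venkataraman, Song, Gibbons and Blum gave two streaming filters that separate sources with $k$ destinations from sources with $k-\Delta$, and asked how little memory must be spent on ordinary hosts. We show that the answer depends on how much the output may vary with the order of the packets.

We consider one-pass algorithms with free randomness and constant error probability, on streams of $N\gg k\log k$ packets. Memory is measured on traffic in which every source has at most $D$ destinations. If reordering changes the probability of reporting a source by at most $\rho$, then
$$\tilde\Omega\big(\min\{N/\Delta,\ ND/(\rho\Delta^2)\}\big)$$
bits are necessary. A new filter matches this up to logarithmic factors when $D\le\max\{1,\Delta^2/k\}$. If the output must ignore order for every choice of hash functions, the original one-level filter is optimal up to logarithmic factors.

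The same technique gives a trade-off between memory, bias and error in estimating the number of destinations of a source. For $D=1$ and error $\tilde\Theta(\sqrt N)$ in the $L_{\log N}$ norm, polylogarithmic memory suffices, but an unbiased estimator needs $\tilde\Omega(\sqrt N)$ bits.

## 1 Introduction

A monitor that looks for scanning hosts spends most of its memory on hosts that are not scanning. Venkataraman et al. [16] met this difficulty with their *one-level filter*, which stores a hash-based sample of the distinct source-destination pairs. Their *two-level filter* reduces the waste. It admits sources at a lower rate and counts destinations only after admission.

The second filter gives up a property of the first. Consider a source that sends the same packets in the two orders of Figure 1, and suppose that destination $d_3$ triggers its admission. In the first order, all four destinations reach the counting stage. In the second, $d_1$ and $d_2$ never do. The one-level filter treats the two orders alike, and its scaled counts are unbiased estimates of the number of destinations.

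$$d_1,d_2,d_3,d_4,d_1,d_2,d_3,d_4\qquad\qquad d_1,d_1,d_2,d_2,d_3,d_3,d_4,d_4$$

*Figure 1. Two orders of the packets of one source.*

Both properties are useful. Without order-invariance, a host below the detection threshold can lower its chance of being reported by retiming its probes. Without unbiasedness, errors accumulate when estimates from many intervals are added. In this paper we determine what these properties cost.

Let $N$ be the number of packets. Sources with $k$ destinations must be separated from sources with $k/b$, and $\Delta=k-k/b$. We measure memory on streams in which every source has at most $D$ destinations, and we assume that $N$ is large compared with $k\log(2b)$. Our contributions are as follows.

- **Order sensitivity.** Suppose that reordering changes a reporting probability by at most $\rho$. We prove a lower bound of $\Omega(A/\log^4(2b))$ bits, where
$$A=\min\Big\{\frac N\Delta,\ \frac{ND}{\rho\Delta^2}\Big\}.\tag{1}$$
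For $D\le\max\{1,\Delta^2/k\}$, we give a filter that uses $O((1+A)\min\{D,\log N\})$ words. At $\rho=0$, the bound is the size $N/\Delta$ of the two-level filter's first table.

- **Order-oblivious detectors.** If the output ignores order for every random seed, then $\Omega(N\min\{1,k/\Delta^2\}/\log^4(2b))$ bits are needed, even for $D=1$. The one-level filter uses $O(N\min\{1,k/\Delta^2\})$ words.

- **Bias.** Suppose that counts up to $k$ are estimated with bias at most $\beta$ and $L_p$ error at most $E$, where $p\ge2$ and $B=\max\{\beta,D\}\le E\le k/11$. We prove a lower bound of $\Omega(A')$ bits, where
$$A'=\frac{ND}{E^2}\Big(\frac EB\Big)^{\frac{p-2}{p-1}}.\tag{2}$$
For $p\le\log N$ and $D\le\max\{1,E^2/k\}$, our filter matches this up to logarithmic factors in memory and error.

Note that the lower bounds constrain only the input-output behavior of a one-pass algorithm, and not its data structure. Note also that hash functions are assumed to be fully random, as in [16]. We do not optimize constants or update time.

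Section 2 defines the problem and reviews earlier approaches. Section 3 presents the bounds for order sensitivity, Section 4 extends them, and Section 5 concludes. The precise theorems and their proofs are in the appendices.

## 2 Problem Definition and Previous Approaches

### 2.1 Problem Definition

A stream is a sequence of $N$ pairs $(s,d)$ of addresses from $\{0,\dots,U-1\}$, where $2N\le U\le N^{O(1)}$. A word has $O(\log N)$ bits, and logarithms are binary. The *spread* $n_s$ of a source $s$ is its number of distinct destinations. A source is *light* if $n_s\le D$, where $D\ge1$ is an integer. A stream is light if all its sources are.

An algorithm makes one pass. It knows $N$ and the current time, and has free access to a random string $R$ that is independent of the stream. Its state is written in a prefix-free code. At the end it produces an output for any requested source. Its *background memory* $S$ is the largest expected length of the state, in bits, over all light streams and all times.

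A *detector* has parameters $k$ and $b>1$, with $k$ and $k/b$ positive integers, and a constant $0<\delta\le1/3$. It reports $s$ with probability at least $1-\delta$ if $n_s\ge k$, and with probability at most $\delta$ if $n_s\le k/b$. We distinguish two kinds of invariance.

- A detector has *order sensitivity at most* $\rho\in[0,1]$ if permuting a stream changes the probability of reporting any given source by at most $\rho$. For $\rho=0$, we read (1) as $N/\Delta$.
- A detector is *order-oblivious* if, for every $R$, permuting a stream does not change its outputs.

A *$(\beta,E,p)$-estimator* outputs a number $G$ such that
$$|\mathbb EG-n_s|\le\beta\quad\text{and}\quad(\mathbb E|G-n_s|^p)^{1/p}\le E\qquad\text{whenever }n_s\le k.$$

Throughout, $N\ge C_0k\log(2b)$ for detectors and $N\ge C_0k$ for estimators, where $C_0$ is a sufficiently large absolute constant.

| Symbol | Meaning |
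|---|---|
| $N$ | Number of packets |
| $k,\ k/b,\ \Delta$ | The two thresholds and their difference |
| $D$ | Largest spread of a light source |
| $S$ | Background memory in bits |
| $\rho$ | Order sensitivity |
| $\beta,\ E$ | Bias and $L_p$ error |

*Table 1. Notation.*

### 2.2 Related Work and Previous Approaches

**Previous Approaches:** The known algorithms closest to our setting fall into three groups.

- *Approach 1: Commutative updates.* The one-level filter [16] is order-oblivious. So is any sketch whose registers are updated only by sums, maxima or bitwise OR of hash values. The lower bound $\Omega(N/k)$ in [16] counts the superspreaders that may have to be listed, so it says nothing about light streams.

- *Approach 2: Admit, then count.* The two-level filter [16] and the distinct sample-and-hold scheme of Afek et al. [1] follow the pattern of sample-and-hold [6]. On single-packet sources, they hold about $N/\Delta$ sources to obtain additive accuracy $\Delta$. Their counts depend on which destinations recur after admission. Locher [13] gives further sampling and sketching algorithms.

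- *Approach 3: Methods for packet counts.* When the other sources send one packet each, Count Sketch [5] estimates a packet count without bias, and with error $E$, from about $N/E^2$ counters. Pick-and-drop sampling [4] finds frequent items by discarding samples that do not recur soon. We borrow the idea of discarding, and show that for spreads the resulting savings force order sensitivity.

**Other Related Work:** For constant $\rho$, our lower bound is the familiar consequence of multiparty set disjointness [3, 9], and we do not claim that endpoint as new. Our contribution is the dependence on $\rho$, $\beta$ and $p$.

Jayram and Woodruff [10] prove lower bounds for moments of the spreads in streams with deletions. Kallaugher and Price [12] separate restricted turnstile streaming from linear sketching. Pettie, Wang and Yin [14] study the constant-factor advantage of order-dependent sketches for a single distinct count. We know of no earlier memory bound for superspreaders in terms of order sensitivity or bias.

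## 3 Bounds for Finding Superspreaders

### 3.1 The Repeat Test

The intuition for the lower bound is as follows. A source sends a block of $g$ probes, hidden in light traffic. Later it sends $m$ more blocks, one of which may repeat the first. Its spread is smaller by $g$ if there is a repetition. A monitor with little memory has probably kept no trace of the first block, so it can hardly tell the two cases apart.

Standard information arguments show that the first block moves the state by a squared Hellinger distance of at most $\eta=O(Sg\lceil g/D\rceil/N)$. This bounds the monitor's advantage by $O(\sqrt\eta)$, which is too weak for us. We use the fact that the monitor also does not know *which* later block might be the repetition. Lemma B.3 improves the bound to
$$O\big(\sqrt{\eta/m}+\eta\big).$$
We can therefore afford about $1/\eta$ applications of the test, instead of $1/\sqrt\eta$.

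Order-invariance lets us chain these applications. At a cost of $O(\rho)$, we move another block to the front and merge it with a later one. Continuing in this way turns a superspreader into a source with at most $k/b$ destinations and the same number of packets.

**Analysis:** For constant $b$, we use about $\min\{\Delta,1/\rho\}$ steps with blocks of size $g\approx1+\rho\Delta$. The reporting probability must fall by a constant in total, and this forces $S=\Omega(A)$. Theorem C.1 gives the statement for all $b$.

### 3.2 Timed Filtering Algorithm

We make two changes to two-level filtering. First, we count from the *last* packet of an admitted pair. The number of destinations missed then has the same distribution in every order. Second, an admitted pair expires unless its source soon shows enough destinations. Expiry saves memory and is the only cause of order sensitivity.

**Algorithm Description:** Let $h_1,h_2,h_3$ be independent uniform hash functions from pairs to $[0,1)$. The parameters are a rate $r_2$ and a function $\tau:[0,1)\to\{0,1,\dots,\infty\}$. The *lifetime* of a pair is $\tau(h_1(s,d))$. Set
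$$L=\min\{6D,\lceil\log N\rceil\},\qquad r_3=L/(6D).$$
We keep a table $T_1$ of *records* and a table $T_2$ of timestamped pairs. When $(s,d)$ arrives at time $t$:

1. If $h_3(s,d)<r_3$, add $d$ to the witness set of each unconfirmed record of $s$. A record whose witness set reaches size $L$ becomes *confirmed* and stores its current age.
2. If $s$ has a record and $h_2(s,d)<r_2$, store $(s,d)$ in $T_2$ with timestamp $t$, overwriting any earlier timestamp.
3. If $(s,d)$ has positive lifetime, open a record for it with start time $t$ and no witnesses. This replaces any earlier record of the same pair.
4. Delete the unconfirmed records whose age has reached their lifetime. Delete from $T_2$ the pairs whose source has no record.

At the end, discard all unconfirmed records of finite lifetime. If $s$ still has a record, take its oldest one. Let $Y$ be the number of pairs of $s$ in $T_2$ whose timestamps exceed that record's start time. The detector reports $s$ if $1+Y/r_2\ge k-\Delta/2$. A source with no record is not reported.

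**Analysis:** For detection, a $\Theta(1/\Delta)$ fraction of the pairs get a lifetime of about $ND/(\rho\Delta)$, or $\infty$ if this exceeds $N$. The rest get lifetime zero. Theorem D.2 shows that this matches (1) up to logarithmic factors when $D\le\max\{1,\Delta^2/k\}$. It also bounds the memory on streams that are not light.

**Example:** Let $D=1$ and $b=2$. Up to the word size, the optimal background memory is $1+N/(k+\rho k^2)$. Thus the cost grows linearly in $1/\rho$ until $\rho\approx1/k$. Unlike an error probability, order sensitivity cannot be reduced at logarithmic cost by repetition.

## 4 Extensions

### 4.1 Order-Oblivious Detectors

An order-oblivious detector must behave as though any one packet of a source had arrived first, when the source still looked light. It therefore retains only $O(S/N)$ bits about each destination. Theorem C.2 deduces that the one-level filter is optimal in this class, up to logarithmic factors.

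For $D=1$ and $b=1+\varepsilon$, with $k^{-1/2}\le\varepsilon\le1$, we obtain Table 2. Each entry is a lower bound in bits and an upper bound in words, up to a constant factor.

| Requirement | Background memory | Attained by |
|---|---|---|
| Output ignores order | $N/(\varepsilon^2k)$ | One-level filter [16] |
| Reporting probability ignores order | $N/(\varepsilon k)$ | Timed filter without expiry |
| Order sensitivity $\rho\ge1/(\varepsilon k)$ | $1+N/(\rho\varepsilon^2k^2)$ | Timed filter |

*Table 2. The cost of three degrees of order-invariance.*

### 4.2 Spread Estimates with Small Bias

An estimator with bias well below $g$ must distinguish the two cases of the repeat test in expectation. If it rarely remembers the first block, it must make a large correction when it does. Large, rare corrections show up in the higher moments of its error. Theorem C.3 turns this into the lower bound (2).

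For the upper bound, we give pairs lifetimes on several scales and weight the oldest record by the inverse of its survival probability. This combines Horvitz-Thompson weighting with randomized truncation in the style of Rhee and Glynn [15]. Theorem D.3 gives the details.

**Example:** Let $D=1$, and ignore logarithmic factors. Error $E$ can be achieved with memory $1+N/E^2$. Unbiasedness is free if only the variance is bounded. It raises the memory to $N/E^{3/2}$ for $p=3$, to $N/E^{4/3}$ for $p=4$, and to $N/E$ for $p=\log N$. In the last case, for $1\le\beta\le E\le\sqrt N$, the trade-off is
$$\text{memory}\times\text{bias}\times\text{error}\approx N.$$
Taking $E=\sqrt N$ gives the separation stated in the abstract.

## 5 Conclusion

We have determined, up to logarithmic factors and in the stated ranges of $D$, what order-invariance and unbiasedness cost on light traffic. Each filter of [16] marks a limit. The one-level filter has the memory needed for an output that ignores order. The first table of the two-level filter has the memory needed for a reporting probability that ignores order. Removing the logarithmic gaps remains open.

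## A Analysis Background

The squared Hellinger distance is
$$\mathsf h^2(P,Q)=1-\sum\sqrt{PQ}=\tfrac12\sum(\sqrt P-\sqrt Q)^2.$$
It does not increase when the same channel is applied to $P$ and $Q$. Total variation distance is at most $\sqrt2\,\mathsf h$.

**Fact A.1** ([3]). *If $X$ is a fair bit and $M$ has law $P_X$ given $X$, then $\mathsf h^2(P_0,P_1)\le I(X;M)$.*

**Fact A.2** ([2]). *Let $x$ be a fair bit. Let $y$ equal $x$ with probability $\theta$, and be an independent fair bit otherwise. If $M$ and $y$ are independent given $x$, then $I(y;M)\le\theta^2I(x;M)$.*

The next lemma is a form of Jayram's inequality [9]; see also [7]. We include a proof.

**Lemma A.3.** *Let $P,Q$ be the laws of two Markov chains $M_0,\dots,M_t$ on a countable set, with the same initial law and with kernels $P_i,Q_i$. Put $e_i=\mathsf h^2(P_i(\cdot|M_{i-1}),Q_i(\cdot|M_{i-1}))$ and $e=\mathbb E_P\sum_ie_i$. Then $\mathsf h^2(P,Q)\le10e$.*

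*Proof.* Work under $P$. Let $W_0=1$ and $W_i=W_{i-1}\sqrt{Q_i(M_i|M_{i-1})/P_i(M_i|M_{i-1})}$. Given the past, $W_i$ has mean $W_{i-1}(1-e_i)$ and second moment at most $W_{i-1}^2$. Let $T$ be the first $i$ with $W_i\ge2$, or $t$ if there is none. Then
$$1-\mathbb EW_T=\mathbb E\sum_{i\le T}W_{i-1}e_i\le2e,\qquad \mathbb E(W_T-1)^2\le2-2\mathbb EW_T\le4e.$$
If $W_T<2$, then $T=t$. If $W_T\ge2$, then $W_T\le2(W_T-1)^2$. In both cases $W_t\ge W_T-2(W_T-1)^2$. Hence $\mathsf h^2(P,Q)=1-\mathbb EW_t\le10e$. ∎

## B The Repeat Test: Analysis

Fix an algorithm with background memory $S$. We call the pair $(0,0)$ *filler*.

A *segment* with parameters $(n,a,f)$, where $a\le D$, consists of $n$ *cells* of $af$ packets each. Each cell has a *label*, consisting of a source and a list of $a$ distinct destinations. A cell that is *on* holds $f$ copies of each of its $a$ pairs. A cell that is *off* holds filler.

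A *background* is a concatenation of segments, with the following independent random choices.

- The sources of all cells, and a further *target* source $s$, are distinct, uniformly random nonzero addresses.
- The destination list of each cell is uniform.
- One uniformly chosen cell in each segment is *vacant* and is off. Every other cell is on or off according to its own fair bit.
- A uniform permutation $\lambda$ of the addresses supplies the destinations of the target.

A *block* is a list of destinations found at fixed, distinct positions of $\lambda$. To *plant* a block of size $a$ in a segment is to fill the vacant cell with $f$ copies of $(s,d)$ for each $d$ in the block. Let $\omega$ consist of $R$ and all the choices above except the cell bits.

**Lemma B.1.** *In a segment with $n$ cells, plant a block $Z$ if an independent fair bit $X$ equals 1. Plant nothing earlier. If $M,M'$ are the states before and after the segment, then $I(X;M'\mid\omega,M)\le S/n$.*

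*Proof.* Give the vacant cell $c$ the label $(s,Z)$ and the bit $X$. Let $\Lambda$ and $X_1,\dots,X_n$ be the resulting labels and bits of the segment, and let $\Gamma=(R,M,\Lambda)$.

The bits are fair, mutually independent, and independent of $(\omega,M)$. For each value of $c$, the replacement leaves the joint law of the labels and the earlier segments unchanged. So $c$ is uniform and independent of $(\Gamma,X_1,\dots,X_n)$. Since $M'$ is a function of this tuple,
$$I(X;M'\mid\omega,M)=I(X_c;M'\mid\Gamma,c)=\frac1n\sum_iI(X_i;M'\mid\Gamma)\le\frac{H(M')}n.$$
The packets read so far form a prefix of a light stream. The entropy of a prefix-free codeword is at most its expected length, so $H(M')\le S$. ∎

A *$(g,f)$-zone of width $n$* consists of $\lceil g/D\rceil$ consecutive segments with the same $n$ and $f$, whose parameters $a$ add up to $g$. Its length is $ngf$. We plant a block of size $g$ in the zone by planting one piece in each segment. We associate with the zone the number
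$$\eta=10\lceil g/D\rceil S/n.\tag{3}$$

**Lemma B.2.** *Given $\omega$, let $\mu$ be the law of the state at the end of the background when nothing is planted. Let $\nu$ be its law when one block is planted in the zone. Then $\mathbb E_\omega\mathsf h^2(\mu,\nu)\le\eta$.*

*Proof.* Given $\omega$, the states at the segment boundaries of the zone form a Markov chain in both experiments, with the same initial law. Apply Lemma A.3, taking $P$ to be the unplanted chain. By Fact A.1 and Lemma B.1, each $e_i$ has expectation at most $S/n$. The rest of the background applies the same channel in both experiments. ∎

We now define the test. Fix $2m$ disjoint blocks $Z_{i,c}$ of size $g$, for $1\le i\le m$ and $c=\pm1$. Choose uniform signs $\xi_1,\dots,\xi_m$ and a uniform index $i$.

After the background, $s$ sends $f$ packets to each destination in $Z_{1,\xi_1},\dots,Z_{m,\xi_m}$. It then sends a *tail*, which is any fixed pattern of packets to other positions of $\lambda$. Filler completes the stream. There are three experiments:

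- *absent:* nothing is planted;
- *repeat:* $Z_{i,\xi_i}$ is planted in the zone;
- *fresh:* $Z_{i,-\xi_i}$ is planted in the zone.

**Lemma B.3.** *Let $G$ be the output for $s$, and let $2\le p\le\infty$. Suppose that, for some constant $\gamma$, $\|G-\gamma\|_p\le V$ in all three experiments. Then*
$$|\mathbb E_{\rm repeat}G-\mathbb E_{\rm fresh}G|\le V\Big(9\sqrt{\eta/m}+2(8\eta)^{1-1/p}\Big).$$

*Proof.* The output is a function of $\omega$, $\xi$, and the state $w$ at the end of the background. Averaging over $\xi$ alone, define
$$\psi(\omega,i,c,w)=\mathbb E_\xi[G\mid\xi_i=c]-\mathbb E_\xi[G\mid\xi_i=-c]=2c\,\mathbb E_\xi[\xi_i(G-\gamma)].$$
We use two laws on $(\omega,i,c,w)$. In both, $\omega$ has its usual law and $i,c$ are uniform and independent of it. Under $P$, the state $w$ is produced with nothing planted. Under $Q$, it is produced with $Z_{i,c}$ planted. Lemma B.2 gives $\mathsf h^2(P,Q)\le\eta$.

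The difference to be bounded equals $\mathbb E_Q\psi$. Jensen's inequality, applied in the repeat and fresh experiments, gives $\|\psi\|_{L_p(Q)}\le2V$.

Under $P$, the pair $(\omega,w)$ is independent of $(i,c)$. Hence $\mathbb E_P\psi=0$. The signs are orthonormal, so Bessel's inequality gives
$$\mathbb E_P\psi^2\le\frac4m\,\mathbb E_{\rm absent}(G-\gamma)^2\le\frac{4V^2}m.$$

Write $P,Q$ also for the densities, and let $\mathcal E=\{Q>4P\}$. On $\mathcal E$ we have $|Q-P|\le Q\le4(\sqrt Q-\sqrt P)^2$, so $Q(\mathcal E)\le8\eta$. Outside $\mathcal E$ we have $|Q-P|\le3\sqrt P\,|\sqrt Q-\sqrt P|$. Using Cauchy-Schwarz outside $\mathcal E$ and Hölder's inequality on $\mathcal E$,
$$|\mathbb E_Q\psi-\mathbb E_P\psi|\le3\sqrt{2\eta}\cdot\frac{2V}{\sqrt m}+(8\eta)^{1-1/p}\cdot2V.$$
Finally, $6\sqrt2<9$. ∎

## C Proofs of the Lower Bounds

**Theorem C.1.** *Every detector with order sensitivity at most $\rho$ has $S=\Omega(A/\log^4(2b))$.*

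*Proof.* Let $\kappa=\lceil\log b\rceil+1$.

*Large sensitivity.* Suppose that $\rho>1/(24\kappa)$. Use one $(\Delta,1)$-zone of width $\lceil N/(2\Delta)\rceil$, after which $s$ contacts $k/b$ further destinations. Planting a block raises its spread from $k/b$ to $k$. Lemma B.2 then gives $1/3\le\sqrt{2\eta}$. By (3),
$$S=\Omega(\min\{N/\Delta,\ ND/\Delta^2\})=\Omega(A/\kappa).$$
From now on, assume that $\rho\le1/(24\kappa)$.

*The rounds.* The *profile* of $s$ is the multiset of its packet counts to its destinations. We transform the profile in rounds $j=0,1,\dots$. Round $j$ replaces $2u_j$ destinations of multiplicity $2^j$ by $u_j$ destinations of multiplicity $2^{j+1}$.

- If $\Delta\le k/4$, start with $k$ destinations of multiplicity one. Use a single round, with $u_0$ the power of two in $[\Delta,2\Delta)$.
- If $\Delta>k/4$, start with $k'$ destinations of multiplicity one, where $k'$ is the power of two in $[k,2k)$. Use $u_j=k'/2^{j+1}$, and stop as soon as the spread is at most $k/b$.

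In both cases the spread falls from at least $k$ to at most $k/b$ in at most $\kappa$ rounds. Each $u_j$ is a power of two, and $u_j2^j\le\min\{k,4\Delta\}$.

Let $\ell_j$ be the largest power of two not exceeding $\min\{u_j,1/(24\rho\kappa)\}$. Round $j$ will take $\ell_j$ steps, with blocks of size
$$g_j=u_j/\ell_j\le1+192\rho\kappa\Delta.$$

*The background.* All steps use the same background distribution. For each round it has a $(g_j,2^j)$-zone of width $\lceil N/(2\kappa g_j2^j)\rceil$. Its length is at most $N/2+\kappa k$, and $s$ sends fewer than $2k$ packets, so every stream fits in length $N$. By (3), the number $\eta_j$ associated with zone $j$ satisfies
$$\ell_j\eta_j\le20\kappa\,u_j2^j\lceil g_j/D\rceil\frac SN\le x,\qquad x:=80\kappa\Delta\Big(2+\frac{192\rho\kappa\Delta}D\Big)\frac SN.$$

For a profile, consider the unplanted background, followed by packets of $s$ with that profile in a fixed order, followed by filler. Let $F$ be the probability that $s$ is reported.

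Any of our experiments in which $s$ has this profile has reporting probability within $\rho$ of $F$. Indeed, a fixed relabeling of the positions of $\lambda$ couples the two streams so that they are permutations of each other.

*One step.* Suppose that in round $j$ there remain $2\ell g_j$ destinations to be replaced, where $1\le\ell\le\ell_j$. Apply the test in zone $j$ with $m=2\ell-1$, putting the rest of the profile in the tail.

The fresh experiment has the current profile. In the repeat experiment, $2g_j$ destinations of multiplicity $2^j$ have become $g_j$ destinations of multiplicity $2^{j+1}$. By Lemma B.3 with $p=\infty$ and $\gamma=V=1/2$, this step changes $F$ by at most
$$2\rho+\tfrac92\sqrt{\eta_j/(2\ell-1)}+8\eta_j.$$

*Summing the steps.* We have $\sum_{\ell\le\ell_j}(2\ell-1)^{-1/2}\le2\sqrt{\ell_j}$ and $2\rho\sum_j\ell_j\le1/12$. Correctness requires $F$ to fall by at least $1/3$, so
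$$\tfrac13\le\tfrac1{12}+\kappa(9\sqrt x+8x).$$
Thus $x=\Omega(\kappa^{-2})$, which gives $S=\Omega(A/\kappa^4)$. ∎

The next proof combines the correlation-testing argument of Hadar et al. [8] with a reordering step in the spirit of the entropy inequality of Kaimanovich and Vershik [11].

**Theorem C.2.** *Every order-oblivious detector has $S=\Omega(N\min\{1,k/\Delta^2\}/\log^4(2b))$.*

*Proof.* If $\Delta>k/12$ or $k<48^2$, this follows from Theorem C.1 with $\rho=0$. Otherwise put
$$\Delta'=\max\{\Delta,4\sqrt k\}\le k/12,\qquad u=\lceil4(k+\Delta')/3\rceil\le2k,\qquad\theta=16\Delta'/u\le1.$$
The background is one segment with $n=\lfloor N/2\rfloor$ and $a=f=1$. Let $x,y\in\{0,1\}^u$ each be uniform. After the background, $s$ contacts the destinations $\lambda(z)$ with $x_z=1$, and then those with $y_z=1$. Filler completes the stream.

We compare two experiments. In the first, $x$ and $y$ are independent, and $\mathbb En_s=3u/4\ge k+\Delta'$. In the second, the pairs $(x_z,y_z)$ are independent copies of the pair in Fact A.2, and $\mathbb En_s=(3-\theta)u/4\le k-2\Delta'$.

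In both experiments the variance of $n_s$ is at most $k/2$. It therefore deviates from its mean by $\Delta'$ or more with probability at most $1/32$. The two reporting probabilities differ by more than $1/4$.

Let $\Phi$ be the table of the outputs for $s$ over all values of $y$. It is determined by $\omega$, the cell bits and $x$. The law of $((\omega,\Phi),y)$ in the first experiment is the product of its marginals in the second. By Pinsker's inequality, $I(y;\Phi\mid\omega)\ge1/8$ in the second experiment. The chain rule, Fact A.2 and data processing give
$$I(y;\Phi\mid\omega)=\sum_zI(y_z;\Phi,y_{<z}\mid\omega)\le\theta^2\sum_zI(x_z;\Phi,y_{<z}\mid\omega)\le\theta^2\sum_zI(x_z;\Phi,x_{-z}\mid\omega),$$
where $x_{-z}$ denotes the other coordinates of $x$.

Fix $z$, and move the packet contributed by $x_z$, if there is one, into the vacant cell. The detector is order-oblivious, so $\Phi$ does not change. Hence $\Phi$ is a function of $\omega$, $x_{-z}$ and the state $M'$ after the modified segment. Since $x_{-z}$ is independent of $(\omega,x_z,M')$, Lemma B.1 gives
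$$I(x_z;\Phi,x_{-z}\mid\omega)\le I(x_z;M'\mid\omega)\le S/n.$$
Therefore $S\ge n/(8\theta^2u)=\Omega(Nk/\Delta'^2)$. ∎

**Theorem C.3.** *Let $2\le p<\infty$ and $B=\max\{\beta,D\}\le E\le k/11$. Every $(\beta,E,p)$-estimator has $S=\Omega(A')$, with an absolute constant.*

*Proof.* Put $g=\lceil4B\rceil\le5B$ and $m=\lceil E/g\rceil$. Apply the test with one $(g,1)$-zone of width $\lceil N/(2g)\rceil$ and no tail.

The spread of $s$ is $mg$ in the absent and repeat experiments. In the fresh experiment it is $mg+g\le11E\le k$. Lemma B.3 applies with $\gamma=mg$ and $V=6E$, and gives
$$g/2\le g-2\beta\le54E\sqrt{\eta/m}+12E(8\eta)^{1-1/p}.$$
One of the two terms on the right is at least $g/4$. If it is the first, then $\eta=\Omega(mg^2/E^2)=\Omega(B/E)$. If it is the second, then $8\eta\ge(g/(48E))^{p/(p-1)}$. In either case,
$$\eta=\Omega\big((B/E)^{p/(p-1)}\big).$$
On the other hand, (3) gives $\eta=O(SB^2/(ND))$. Combining the two bounds proves the theorem. ∎

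## D Timed Filtering Algorithm: Analysis

Fix a stream and a source $s$. Number the destinations of $s$ as $1,\dots,n_s$, in order of the times $t_1<t_2<\cdots$ of their last packets. We use the following notation.

- $w_i$ is the least $w$ such that, during $(t_i,t_i+w]$, the source contacts $L$ distinct destinations with $h_3<r_3$. If there is no such $w$, then $w_i=\infty$.
- $K(w)$ is the number of $i$ with $w_i>w$.
- For uniform $u\in[0,1)$, we set $\pi(w)=\Pr[\tau(u)\ge w]$, $r_1=\pi(1)$ and $\bar\tau=\mathbb E\min\{\tau(u),N\}$.
- $N'$ is the number of distinct pairs whose source is not light.

The last record of destination $i$, if it has one, starts at $t_i$. It survives to the output exactly when its lifetime is at least $w_i$. Given $h_3$, these events are independent, with probabilities $\pi(w_i)$.

Let $J$ be the first surviving destination, or $\infty$ if there is none. If $J<\infty$, then $s$ has a record at all times from $t_J$ on. Hence
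$$Y=|\{i>J:h_2(s,i)<r_2\}|.\tag{4}$$
Given $h_1$ and $h_3$, this is binomial with parameters $n_s-J$ and $r_2$.

**Lemma D.1.** *(a) For every integer $w\ge1$, $K(w)$ is stochastically dominated by a sum of $L\lceil N/w\rceil$ geometric variables of mean $1/r_3$. In particular, $\mathbb EK(w)\le6D\lceil N/w\rceil$.*

*(b) At any time, the expected number of words stored is*
$$O\big((1+\bar\tau)(L+Dr_2)+(r_1L+r_2)N'\big).$$

*Proof.* (a) Cut time into $\lceil N/w\rceil$ intervals of length at most $w$. In each interval, list the destinations whose last packet lies there, latest first. Any destination listed after the $L$-th one with $h_3<r_3$ has $w_i\le w$. The position of that $L$-th success is a sum of $L$ geometric variables, truncated at the end of the list.

(b) A record takes $O(L)$ words. The sources that are not light have, in expectation, at most $r_1N'$ records and $r_2N'$ entries in $T_2$.

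An unconfirmed record of age $a$ requires the packet that arrived $a$ steps ago to have lifetime greater than $a$. Summing over $0\le a<N$, the expected number of unconfirmed records is at most $\bar\tau$.

A light source has no confirmed record if $L=6D$. Otherwise, it has one with probability at most $\binom DLr_3^L\le(e/6)^L\le1/N$. There are at most $N$ pairs, so the light sources have at most one confirmed record in expectation.

Finally, the records do not depend on $h_2$. Each light source with a record therefore has at most $Dr_2$ entries in $T_2$ in expectation. ∎

**Theorem D.2.** *Let $0\le\rho\le1$ and $D\le\max\{1,\Delta^2/k\}$. There is a detector with order sensitivity at most $\rho$ whose expected memory, on any stream and at any time, is*
$$O\big((1+A)L+(L/\Delta+\min\{1,k/\Delta^2\})N'\big)\ \text{words}.$$

*Proof.* Set $\rho'=\min\{\rho,\delta\}$ and
$$r_1=\min\Big\{1,\frac{4\ln(4/\delta)}\Delta\Big\},\qquad r_2=\min\Big\{1,\frac{64k}{\delta\Delta^2}\Big\},\qquad m_0=\Big\lfloor\frac{\rho'}{12Dr_1}\Big\rfloor.$$
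Let $\tau_0=\lceil N/m_0\rceil$, or $\tau_0=\infty$ if $m_0=0$. Take $\tau(u)=\tau_0$ for $u<r_1$, and $\tau(u)=0$ otherwise.

*Order sensitivity.* Consider the *ideal run*, which uses the same hash functions with $\tau_0=\infty$. In this run $J$ is the first success in $n_s$ independent trials of probability $r_1$. By (4), its reporting probability depends only on $n_s$.

If $m_0=0$, the actual run is the ideal run. Otherwise, the two give the same output for $s$ unless some $i$ with $w_i>\tau_0$ has $h_1(s,i)<r_1$. By Lemma D.1(a), this has probability at most $6Dm_0r_1\le\rho'/2$. So the reporting probabilities on any two streams with the same $n_s$ differ by at most $\rho'$.

*False negatives.* Let $n_s\ge k$, and consider the ideal run. We have $J-1\le\Delta/4$ except with probability $(1-r_1)^{\lfloor\Delta/4\rfloor+1}\le\delta/4$. Given such a $J$, count only the destinations $J+1,\dots,k$ in (4). The resulting lower bound on $1+Y/r_2$ has mean at least $k-\Delta/4$ and variance at most $k(1-r_2)/r_2\le\delta\Delta^2/64$. By Chebyshev's inequality, it falls below $k-\Delta/2$ with probability at most $\delta/4$.

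*False positives.* Let $n_s\le k-\Delta$. Given any finite $J$ in the ideal run, $1+Y/r_2$ has mean at most $k-\Delta$ and variance at most $\delta\Delta^2/64$. It reaches $k-\Delta/2$ with probability at most $\delta/16$.

In both cases, passing to the actual run adds at most $\rho'/2\le\delta/2$ to the error probability.

*Memory.* Always $\bar\tau\le r_1N=O(N/\Delta)$. If $\rho>0$, the choice of $m_0$ also gives $\bar\tau\le1+24Dr_1^2N/\rho'$. Since $\rho'\ge\delta\rho$, we get $\bar\tau=O(1+A)$. The assumption on $D$ gives $Dr_2=O(1)$, and Lemma D.1(b) completes the proof. ∎

**Theorem D.3.** *Let $2\le p<\infty$, $B=\max\{\beta,D\}\le E\le k$ and $D\le\max\{1,E^2/k\}$. There is an estimator with bias at most $\beta$ and $L_p$ error $O(pE\sqrt{\log(2E)})$ for spreads up to $k$. Its expected memory, on any stream and at any time, is*
$$O\big((1+A')L\log(2E)+(L/E+\min\{1,k/E^2\})N'\big)\ \text{words}.$$

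*Proof.* Put $B_j=6D2^j$ for $j\ge-1$. Put $v_j=\lceil N/2^j\rceil$ for $j\ge0$, and $v_{-1}=\infty$. By Lemma D.1(a), $\mathbb EK(v_j)\le B_j$ for $j\ge0$. Also, $K(v_{-1})=0$.

Let $j_0$ be the largest $j\ge0$ with $B_j\le\beta$, or $-1$ if there is none. Let $j_1$ be the least $j\ge j_0$ with $B_j\ge E$. Then
$$B/2<B_{j_0}\le3B,\qquad B_{j_1}\le3E,\qquad j_1-j_0=O(\log(2E)).$$
For $j_0\le j\le j_1$, define the increasing rates
$$q_j=\frac1E\Big(\frac{B_j}{3E}\Big)^{1/(p-1)}.$$
Thus $1/(3E)\le q_{j_1}\le1/E$. Let $\tau(u)=v_j$ for the least $j$ with $u<q_j$, and let $\tau(u)=0$ if there is none. Then $\pi(w)=q_j$ for the largest $j\in[j_0,j_1]$ with $v_j\ge w$, and $\pi(w)=0$ if $w>v_{j_0}$.

Set $r_2=\min\{1,k/E^2\}$. The estimate is
$$G=\frac1{\pi(w_J)}+\frac Y{r_2},$$
or $G=0$ if $J=\infty$. The algorithm knows $w_J$: it is the stored age if the record is confirmed, and $\infty$ otherwise.

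*Bias.* Condition on $h_3$. By (4), a destination $i$ with $\pi(w_i)>0$ contributes
$$\frac{\Pr[J=i]}{\pi(w_i)}+\Pr[J<i]=\Pr[J\ge i]+\Pr[J<i]=1$$
to the mean of $G$. Any other destination contributes $\Pr[J<i]\in[0,1]$. So the bias is at most $\mathbb EK(v_{j_0})\le\beta$.

*Error.* We have
$$|G-n_s|\le\frac1{\pi(w_J)}+\min\{J,n_s\}+\Big|\frac Y{r_2}-(n_s-J)\Big|,$$
where the first and third terms are read as zero if $J=\infty$.

For $j<j_1$, a destination with $\pi(w_i)=q_j$ has $w_i>v_{j+1}$, and it equals $J$ with probability at most $q_j$. The $p$-th moment of the first term is therefore at most
$$(3E)^p+\sum_{j_0\le j<j_1}B_{j+1}q_j^{1-p}=(3E)^p+6(j_1-j_0)E^p.$$

The second term is at most $K(v_{j_1})$ plus a geometric variable of mean $1/q_{j_1}$. The $L_p$ norm of a geometric variable is at most $2p$ times its mean. By Lemma D.1(a) and Minkowski's inequality, the second term has norm $O(pE)$.

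The third term vanishes if $r_2=1$. Otherwise, Bernstein's inequality bounds its norm by $O(\sqrt{pk/r_2}+p/r_2)=O(pE)$, since $n_s\le k$ and $E\le k$. Adding the three norms gives the stated error.

*Memory.* For $j_0\le j\le j_1$ we have $2^j\le N$, so $\min\{v_j,N\}\le12DN/B_j$. Hence
$$\bar\tau\le\sum_{j=j_0}^{j_1}\frac{12DNq_j}{B_j}.$$
Since $p\ge2$, the terms do not increase with $j$, and the first is $O(A')$. Thus $\bar\tau=O(A'\log(2E))$. Also $Dr_2\le1$ and $r_1\le1/E$, so Lemma D.1(b) gives the stated bound. ∎
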